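# Sparse clustering between polynomial time and exhaustive search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even, Giraud and Verzelen observed that, in sparse clustering with many groups, polynomial-time methods have to find the relevant features *before* clustering, from their variances. Exhaustive search, in contrast, performs as if it could select them *after* clustering. We ask how much time is needed to pass from the first behaviour to the second, and what replaces the first when the features are standardized.

One formula answers both questions. For each $D$, we give a separation below which polynomials of degree $D$ fail. Above it, up to logarithmic factors and when relevant features outnumber observations, an algorithm running in time $p^{O(D)}$ recovers the partition. In the sparse regime, screening by variances is not improved upon until $D\approx\min\{K^2,\max(K,\sqrt n)\}$. Standardizing raises the polynomial-time threshold by a factor up to $\sqrt K$ and creates a new phase, but leaves the statistical threshold unchanged. The lower bounds rely on a column-wise cumulant inequality and on a cluster expansion.

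## 1. Introduction

Many high-dimensional problems have a statistical threshold, above which some estimator succeeds, and a larger computational threshold, above which a polynomial-time estimator does. The latter is commonly located through low-degree (LD) lower bounds, which rule out polynomials of logarithmic degree [10, 16]. The same heuristic applies between the two thresholds: degree $D$ is expected to correspond to running time $e^{D}$, up to logarithms in the exponent. Using it there requires lower bounds with the right dependence on $D$.

Even, Giraud and Verzelen [6] studied sparse clustering. Here $n$ points of $\mathbb R^p$ fall into $K$ groups, whose centres are $\Delta$-separated and supported on $s$ common columns. For a well-spread signal, with $s\ge n$ and $p\ge s^2$, they locate the computational threshold at $\Delta^2\approx s/\sqrt n$. This is the level at which active columns stand out by their norm. They also show that exhaustive search succeeds at $\Delta^2\approx s\sqrt K/n$, the level at which active columns could be found if the groups were given.

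This contrast raises two questions. How much computation is needed before the groups start to help in selecting the columns? And what happens when the columns are standardized, so that active and inactive columns have the same variance?

### 1.1. Our contributions

We work with the prior of [6, Definition 2], to which we add a scale for each column.

**Definition 1.** Let $2\le K\le n$, $\rho=s/p\le 1/2$ and $\theta=\Delta^2/s$. Draw independently labels $k_i$ uniform on $[K]$, uniform signs $\varepsilon_i$, indicators $z_j\sim\mathcal B(\rho)$, means $\nu_{kj}\sim\mathcal N(0,\theta)$ and noise $E_{ij}\sim\mathcal N(0,1)$. We observe
$$Y_{ij}=\sigma_j\,(z_j\varepsilon_i\nu_{k_ij}+E_{ij}),\qquad (i,j)\in[n]\times[p].$$
The hidden partition $G^*$ has $2K$ groups, given by the values of $(k_i,\varepsilon_i)$. Column $j$ is *active* if $z_j=1$. There are two settings.

- *Known scales* ($\iota=1$): $\sigma_j=1$.
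- *Unknown scales* ($\iota=0$): algorithms must work for arbitrary $\sigma_j>0$. Lower bounds are proved for $\sigma_j^2=1/(1+\theta z_j)$, which makes every entry standard Gaussian.

Put $N=n/K$. For $1\le D\le n$, define $\phi(D)=\max(n/K^2,\,D\wedge N)$ and
$$\Delta_D^4=\frac{s^2}{\Psi(D)},\qquad \Psi(D)=\iota n+N\sqrt{\frac{s^2}{p}+D}+\Big(\frac{s^2}{p}+D\Big)\phi(D).\tag{1}$$
For $D>n$, set $\Delta_D=\Delta_n$.

We prove that degree-$D$ polynomials fail when $\Delta\le c\Delta_D$. The bound is on the estimation error for $D\le N$ (Theorem 3.1), and takes a testing form for $D\ge N$ (Theorem 3.2). Conversely, when $K$, $N$ and $s/n$ exceed a power of $\log p$, exact recovery is possible in time $p^{O(D)}$ as soon as $\Delta\ge\Delta_D\log^5p$ (Theorem 3.4).

**The cost of selecting after clustering.** For known scales and $p\ge s^2$, formula (1) reads
$$\Delta_D^4\asymp s^2\min\Big\{\frac1n,\ \frac{K^2}{nD},\ \frac1{D(D\wedge N)}\Big\}.$$
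The threshold therefore stays at $s^2/n$ until $D$ reaches
$$D^*=\min\{K^2,\ \max(K,\sqrt n)\}.$$
Under the LD heuristic, the running time jumps from polynomial to $e^{D^*}$ when $\Delta^2$ crosses a polylogarithmic window around $s/\sqrt n$. For $K\le n^{1/4}$, four regimes follow one another.

| Range of $D$ | $\Delta_D^4/s^2$ | What the algorithm guesses |
|---|---|---|
| $1$ to $K^2$ | $1/n$ | nothing |
| $K^2$ to $n/K^2$ | $K^2/(nD)$ | some active columns, and the signs of a few centres on them |
| $n/K^2$ to $n/K$ | $1/D^2$ | some rows from a few groups |
| $n/K$ to $n$ | $K/(nD)$ | large parts of about $DK/n$ groups |

**Standardized features.** For polynomial time, formula (1) gives
$$\Delta_1^4\asymp\min\Big\{\frac{s^2}{n},\frac{pK^2}{n},p\Big\}\ \text{ if }\iota=1,\qquad \Delta_1^4\asymp\min\Big\{\frac{s^2K}{n},\frac{s\sqrt p\,K}{n},\frac{pK^2}{n},p\Big\}\ \text{ if }\iota=0 .$$
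The first rate is that of [6]. The second shows that standardizing costs up to a factor $\sqrt K$ in $\Delta^2$, an effect that is invisible for bounded $K$. Its second term is a new phase, which occupies the range $1\le s/\sqrt p\le K\wedge N$. There, it is optimal to rank each column by the sum of its squared correlations with other columns.

**Statistical threshold.** For $D=n$, both settings give $\Delta_n^4\asymp\min(s^2K/n^2,\,pK/n)$. Below this level we rule out all procedures (Corollary 3.3). Hence the term $s\sqrt K/n$, obtained in [6] as an upper bound, is necessary, and unknown scales have no statistical cost.

### 1.2. Related literature

**Sparse clustering.** The closest lower bound is Theorem 4.1 of [6]. It assumes known scales and
$$\theta^2\max\{D^{14},\ D^7n,\ D^7s^2/p,\ s^2n/(pK^2)\}<1 .$$
It captures the exact constant at the spectral threshold, which we do not. For $p\ge s^2$, however, it falls to the statistical threshold by $D\approx N^{1/7}$.

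For two groups, Löffler, Wein and Bandeira [15] prove an LD testing bound up to degree of order $s^2/(n\Delta^4)$. Formula (1) reduces to this single regime for bounded $K$. Tsirkas, Wang and Zadik [18] treat estimation with two groups at polylogarithmic degree. Unknown variances appear in [11] and, for two groups, in [20]. For clustering without sparsity, see [2, 5].

**Bounds at high degree.** Estimation bounds at polynomially large degree are known for spiked matrix and planted graph models [8, 17]. Our Proposition 2.1 adapts the Jensen argument of Schramm and Wein [16], and borrows from [6] the idea of conditioning on the labels. Treating a whole column as one coordinate is in the spirit of [13].

**Algorithms.** Enumerating small seeds comes from sparse PCA [4, 9], as does covariance thresholding [3]. Screening by norms is used in [1, 6]. Sums of powers of correlations serve as connectivity scores in gene networks [21].

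### 1.3. Organisation and notation

Section 2 presents the lower-bound technique, Section 3 states the results, and Section 4 discusses their limits. The appendices contain the remaining proofs.

The letters $c,C$ denote positive numerical constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm of an array, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, and $\mathrm{Cum}$ for joint cumulants. The norms $\psi_1,\psi_2$ and the Bernstein, Hanson–Wright and Davis–Kahan inequalities are as in [19].

## 2. Proof technique for LD bounds at high degree

### 2.1. Low-degree framework

Let $U\in\mathbb R^{n\times K}$ have rows $U_i=\varepsilon_ie_{k_i}$, and let $S=UU^T-I$. Thus $S_{ii'}=\varepsilon_i\varepsilon_{i'}\mathbf 1\{k_i=k_{i'}\}$ off the diagonal. The indicator that rows 1 and 2 share a group is $x=(S_{12}+S_{12}^2)/2$. We study
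$$MMSE_{\le D}=\inf_{\deg f\le D}\mathbb E(f(Y)-x)^2=\mathbb Ex^2-corr^2_{\le D},\qquad corr_{\le D}=\sup_{\deg f\le D}\frac{\mathbb E[xf]}{\sqrt{\mathbb Ef^2}} .$$
Given $U$, the columns of $Y$ are i.i.d. with law
$$(1-\rho)\,\mathcal N(0,I)+\rho\,\mathcal N\big(0,I+t(S+\iota I)\big),\tag{2}$$
where $t=\theta$ if $\iota=1$, and $t=\theta/(1+\theta)$ if $\iota=0$.

### 2.2. Conditioning on the labels, column by column

In [6, 16], each entry of the signal is a separate argument of the cumulants. Below, each column is a single argument, so the indicators $z_j$ are integrated out exactly.

For a tuple $\mathbf m=(m_1,\dots,m_r)$ of positive integers, we write $r\ge1$ for its length and $M$ for its sum. Set $a=2s^2/p$.

**Proposition 2.1.** *If $\iota n\theta^2\le1/2$, then*
$$corr^2_{\le D}\le(\mathbb Ex)^2+\sum_{\mathbf m:\,M\le D}\frac{a^r}{r!}(4\theta^2)^M\big\|\mathrm{Cum}(x,S^{\otimes m_1},\dots,S^{\otimes m_r})\big\|^2 .\tag{3}$$

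*Proof. Step 1.* Let $(h_\beta)_{\beta\in\mathbb N^n}$ be the orthonormal Hermite basis of $\mathcal N(0,I)$. Let $W_\beta=W_\beta(U)$ be the mean of $h_\beta$ under the second component of (2). Write $f=\sum_\alpha f_\alpha\prod_jh_{\alpha_j}(Y_{:j})$, where $\alpha=(\alpha_j)_{j\le p}$. Let $r_\alpha$ be the number of nonzero $\alpha_j$, and let $V_\alpha=\prod_{j:\alpha_j\ne0}\rho W_{\alpha_j}$. Write $\gamma\preceq\alpha$ if $\gamma_j\in\{0,\alpha_j\}$ for all $j$. Centring each factor gives
$$f=\sum_\gamma g_\gamma\prod_{j:\gamma_j\neq0}\big(h_{\gamma_j}(Y_{:j})-\rho W_{\gamma_j}\big),\qquad g_\gamma=\sum_{\alpha\succeq\gamma}f_\alpha V_{\alpha-\gamma}.\tag{4}$$
Given $U$, terms that involve different sets of columns are orthogonal. By the law of total variance, the covariance matrix of $(h_\beta)_{0<|\beta|\le D}$ under (2) dominates $(1-\rho)I$. Taking tensor powers,
$$\mathrm{var}(f\mid U)\ge\sum_{\gamma\ne0}(1-\rho)^{r_\gamma}g_\gamma^2 .\tag{5}$$
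Since $g_0=\mathbb E[f\mid U]$, Jensen's inequality gives $\mathbb Ef^2\ge\sum_\gamma(1-\rho)^{r_\gamma}(\mathbb Eg_\gamma)^2$.

Let $\kappa_\gamma=\mathrm{Cum}\big(x,(\rho W_{\gamma_j})_{j:\gamma_j\ne0}\big)$. The moment–cumulant formula reads $\mathbb E[xV_\alpha]=\sum_{\gamma\preceq\alpha}\kappa_\gamma\mathbb EV_{\alpha-\gamma}$. Hence $\mathbb E[xf]=\sum_\gamma\kappa_\gamma\mathbb Eg_\gamma$. Cauchy–Schwarz and $\binom pr\big(\frac{\rho^2}{1-\rho}\big)^r\le a^r/r!$ yield
$$corr^2_{\le D}\le(\mathbb Ex)^2+\sum_{r\ge1}\frac{a^r}{r!}\sum_{\substack{\beta_1,\dots,\beta_r\ne0\\ \sum|\beta_j|\le D}}\mathrm{Cum}(x,W_{\beta_1},\dots,W_{\beta_r})^2 .$$

*Step 2.* Put $R=t(S+\iota I)$. The Hermite generating function gives $\sum_\beta W_\beta u^\beta/\sqrt{\beta!}=e^{u^TRu/2}$. So $W_\beta=0$ for odd $|\beta|$. For $|\beta|=2m$, $W_\beta$ is $\sqrt{\beta!}/(2^mm!)$ times the sum of the $(2m)!/\beta!$ entries of $R^{\otimes m}$ whose indices form the multiset $\beta$.

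By Cauchy–Schwarz, this linear map on tensors has squared norm at most $(2m)!/(4^mm!^2)\le1$. Cumulants are multilinear, so we may replace $(W_\beta)_{|\beta|=2m}$ by $R^{\otimes m}$ in each argument.

*Step 3.* Expand $(S+\iota I)^{\otimes m}$ into $2^m$ tensors, which have disjoint supports. In a term with $m'$ factors $S$, the other factors multiply the squared norm by $(\iota n)^{m-m'}$. The term with $m'=0$ is deterministic, so its cumulants vanish. For $m'\ge1$,
$$\sum_{m\ge m'}\binom m{m'}t^{2m}(\iota n)^{m-m'}=\frac{t^{2m'}}{(1-\iota nt^2)^{m'+1}}\le(4\theta^2)^{m'} .\qquad\square$$

### 2.3. Deriving bounds on cumulants

Consider a loopless multigraph on a subset of $[n]$, with edge set $\mathcal E$ and degrees $d_i\ge1$. For $F\subset\mathcal E$, put $S_F=\prod_{e\in F}S_e$. Let $\mathrm{rk}(F)$ be the number of vertices of $F$ minus its number of components. This is the size of a spanning forest, so it is subadditive. Call $F$ *even* if all its degrees are even.

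**Lemma 2.2.** *For any partition of $\mathcal E$ into $F_0,\dots,F_r$,*
$$|\mathrm{Cum}(S_{F_0},\dots,S_{F_r})|\le\mathbf 1\{\mathcal E\text{ even}\}\,(2e^3)^{|\mathcal E|}K^{-\mathrm{rk}(\mathcal E)}\prod_i\sqrt{d_i!}\ .$$

Once squared, the factorials will cancel exactly against a multinomial coefficient. This is why no power of $D$ is lost.

The proof uses the Kotecký–Preiss theorem ([12]; see [7, Proposition 5.3 and Theorem 5.4]) in the following form. Take finitely many *polymers* $\gamma$, with nonempty vertex sets $V(\gamma)$ and activities $y_\gamma$. Let $\Xi$ be the sum, over families of vertex-disjoint polymers, of the product of their activities. As a formal series,
$$\log\Xi=\sum_{k\ge1}\sum_{\gamma_1,\dots,\gamma_k}\varphi(\gamma_1,\dots,\gamma_k)\,y_{\gamma_1}\cdots y_{\gamma_k},\tag{6}$$
where $\varphi$ does not depend on the activities. If $\sum_{\gamma:\,i\in V(\gamma)}|y_\gamma|e^{|V(\gamma)|}\le1$ for every vertex $i$, then the absolute values of the terms of (6) sum to at most the number of vertices.

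*Proof of Lemma 2.2.* For $B\subset\mathcal E$, let $\kappa_B=\mathrm{Cum}((S_e)_{e\in B})$. The Leonov–Shiryaev formula [14] writes the cumulant of the lemma as the sum of $\prod_{B\in\pi}\kappa_B$ over a subset of the partitions $\pi$ of $\mathcal E$.

Now $\kappa_B$ is the coefficient of $w^B=\prod_{e\in B}w_e$ in $\log\Xi(w)$, where
$$\Xi(w)=\mathbb E\prod_{e\in\mathcal E}(1+w_eS_e)=\sum_{F\text{ even}}K^{-\mathrm{rk}(F)}w^F .$$
This is a polymer sum. The polymers are the nonempty connected even sets $\gamma$, with activities $K^{-\mathrm{rk}(\gamma)}w^\gamma$. Let $\Lambda(w)$ be the series (6) with coefficients $|\varphi|$ and activities $w^\gamma$. By subadditivity of the rank,
$$\sum_\pi\prod_{B\in\pi}|\kappa_B|\le K^{-\mathrm{rk}(\mathcal E)}\,[w^{\mathcal E}]\,e^{\Lambda}.$$
This coefficient vanishes unless $\mathcal E$ is even. It is at most $e^{\Lambda(w)}/w^{\mathcal E}$ for every positive $w$.

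Give each edge between $i$ and $i'$ the weight $(2e)^{-1}(d_id_{i'})^{-1/2}$. A polymer with $l$ edges containing $i$ has at most $l$ vertices, and it is determined by any one of its Euler tours from $i$. Its weight is $(2e)^{-l}$ times the probability that the simple random walk from $i$ follows that tour. Therefore
$$\sum_{\gamma:\,i\in V(\gamma)}w^\gamma e^{|V(\gamma)|}\le\sum_{l\ge2}2^{-l}\le1 .$$
For even $\mathcal E$ there are at most $|\mathcal E|$ vertices, so $\Lambda(w)\le|\mathcal E|$. Finally, $1/w^{\mathcal E}=(2e)^{|\mathcal E|}\prod_id_i^{d_i/2}$ and $d^d\le e^dd!$. $\square$

## 3. Sparse clustering with a time budget

**Set-up.** All the statements concern Definition 1, with known or unknown scales, and $\Delta_D$ is given by (1).

### 3.1. LD lower bounds

**Theorem 3.1.** *There is a numerical constant $C$ such that, if $1\le D\le N$ and $\zeta:=C\Delta^4/\Delta_D^4\le1/2$, then*
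$$MMSE_{\le D}\ge\mathrm{var}(x)-\frac{2\zeta}{K^2}.$$

Since $\mathrm{var}(x)\asymp1/K$, degree-$D$ polynomials improve on the best constant by a relative amount $O(\zeta/K)$ only. For $K\le\sqrt n$ we have $D^*\le N$, so the theorem covers the whole range $D\le D^*$. The proof, in Appendix A, also applies to the functional $\mathbf 1\{k_1=k_2\}$ used in [6].

For larger degrees, we compare with a law that has no groups. Let $\mathbb P_0$ have i.i.d. columns drawn from (2) with $S$ replaced by $0$. Let $\mathcal A$ be the event that no label is carried by more than $2N$ of the rows $3,\dots,n$. It has probability at least $1-Ke^{-N/3}$. Let $\mathbb P_u$ be the law given $\mathcal A$ and $(U_1,U_2)=u$.

**Theorem 3.2.** *There is a numerical constant $C$ such that the following holds. Assume $D\ge N\ge C\log K$ and $\zeta:=C\Delta^4/\Delta_D^4\le1/2$. Then, for every $u$ and every $f$ of degree at most $D$,*
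$$(\mathbb E_uf-\mathbb E_0f)^2\le2\zeta\,\mathrm{var}_0(f).$$

For small $\zeta$, the mean of $f$ thus reveals neither the presence of groups nor whether rows 1 and 2 are together, on the scale of its fluctuations under $\mathbb P_0$. Since $\Delta_D$ is constant for $D\ge n$, we also obtain a bound free of computational restrictions.

**Corollary 3.3.** *If $N\ge C\log K$ and $\zeta:=C\Delta^4/\Delta_n^4\le1/2$, then $d_{TV}(\mathbb P_u,\mathbb P_{u'})\le\sqrt{2\zeta}$ for all $u,u'$.*

Both results are proved in Appendix B.

### 3.2. Matching the LD bounds by guessing and screening

**Theorem 3.4.** *Assume that $p$ exceeds a numerical constant and that $\min(K,N,s/n)\ge\log^{20}p$. Let $D\in[n]$ and $\Delta^4\ge\Delta_D^4\log^{20}p$. Given $Y$ and the parameters, an algorithm running in time $p^{O(D)}$ recovers $G^*$ with probability at least $1-1/p$. When $\iota=0$, it uses only the signs of the entries of $Y$.*

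The algorithm enumerates guesses described by $O(D\log p)$ bits. Each guess defines a score on the columns. The algorithm clusters the rows using the top-scoring columns, and then selects one of the resulting candidates by least squares. Appendix C gives the details.

## 4. Discussion and open problems

Our lower bounds concern polynomials, and their reading in terms of running time rests on the LD heuristic. For $N<D<n$, the variance in Theorem 3.2 is taken under $\mathbb P_0$. We do not prove a matching bound on $MMSE_{\le D}$ in that range.

The algorithms are analysed under the prior, with $s$ larger than $n$. For smaller $s$ the lower bounds remain valid, but clustering in dimension $s$ can be a further obstacle [2, 6].

The same questions arise for the biclustering model of [6]. Its columns are not independent given the row labels, so Proposition 2.1 does not apply as it stands.

## Appendix A. Proof of Theorem 3.1

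The assumption on $\zeta$ gives $\iota n\theta^2\le1/2$, so (3) holds. By convexity, it suffices to bound the sum in (3) with $x$ replaced by $S_{12}^{m_0}$, for $m_0\in\{1,2\}$. Fix $\mathbf m$. Since $D\le N$, we have $\phi:=\phi(D)\ge\max(n/K^2,M)$.

An entry of the cumulant array is indexed by a sequence of $M$ ordered pairs of distinct rows, cut into blocks of lengths $m_1,\dots,m_r$. Form the multigraph made of these $M$ edges and $m_0$ extra copies of $\{1,2\}$. Call *root* the component containing 1 and 2, and let $b$ be the number of other components.

**Lemma A.1.** *An entry vanishes unless $r+b\le M$ and $2b\le M$. The squared entries with a given $b$ sum to at most $C^MK^{-2}\frac{M!}{b!}N^{2b}\phi^{M-2b}$.*

Let $\bar a=a+D$. The sequence $\bar a^k/k!$ is nondecreasing for $k\le M$, so $a^r/r!\le\bar a^{M-b}/(M-b)!$. The term of (3) indexed by $\mathbf m$ is therefore at most
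$$\frac{(C\theta^2)^M}{K^2}\sum_{b\le M/2}\binom Mb(N\sqrt{\bar a})^{2b}(\bar a\phi)^{M-2b}\le\frac{(C'\theta^2\Psi(D))^M}{K^2}.$$
There are $2^{M-1}$ tuples with sum $M$, and $\theta^2\Psi(D)=\Delta^4/\Delta_D^4$. Hence $corr^2_{\le D}\le(\mathbb Ex)^2+K^{-2}\sum_{M\ge1}\zeta^M$, which proves the theorem.

### A.1. Proof of Lemma A.1

Consider the bipartite multigraph on the $b+1$ components and the $r$ blocks, in which each of the $M$ edges links its component to its block. If it is disconnected, the arguments of the cumulant split into two families depending on disjoint sets of rows, and the cumulant vanishes. Otherwise $M\ge r+b$.

By Lemma 2.2, we may assume that all degrees are even. Each non-root component then has at least two edges, so $2b\le M$. The same lemma bounds the squared entry by $C^M$ times a product of weights, where a component with $v$ vertices has weight $K^{-2(v-1)}\prod_i d_i!$.

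*Non-root components.* Fix the $q$ positions of the sequence that form such a component. It has $v\in[2,q]$ vertices. There are at most $n^v/v!$ vertex sets and $2^q$ even degree sequences. For each of them, there are at most $(2q)!/\prod_i d_i!$ ways to assign the endpoints. Using $(2q)!\le4^qq!^2$ and $q!/v!\le\phi^{q-v}$, the total weight is at most
$$\sum_{v=2}^q2^q\frac{(2q)!}{v!}N^2\Big(\frac n{K^2}\Big)^{v-2}\le C^qq!\,N^2\phi^{q-2}.$$

*The root.* Suppose that it uses $q\ge0$ given positions, and $v\le q$ vertices besides 1 and 2. There are at most $2^{3q+1}$ degree sequences. The extra edges multiply $d_1!d_2!$ by at most $(2q+2)^4$. The total weight is at most
$$2^{3q+1}(2q+2)^4K^{-2}\sum_{v=0}^q\frac{(2q)!}{v!}\Big(\frac n{K^2}\Big)^v\le C^{q+1}K^{-2}q!\,\phi^q .$$

It remains to distribute the positions among the components. There are at most $2^M$ size vectors $(q_0,\dots,q_b)$, and $M!/\prod_lq_l!$ distributions for each. Every sequence is counted $b!$ times, since the non-root components are unordered. Multiplying these bounds gives the lemma. $\square$

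## Appendix B. Proofs of Theorem 3.2 and Corollary 3.3

**Lemma B.1.** *For independent copies $S,S'$ drawn under $\mathbb P_u$ and all $M\ge1$, we have $\mathbb E|\langle S,S'\rangle|^M\le(CN(M\wedge n))^M$.*

Write (4) and (5) with $S=0$, and let $W^0_\beta$ be the corresponding means. The coefficients $g_\gamma$ are then deterministic, and
$$\mathbb E_uf-\mathbb E_0f=\sum_{\gamma\ne0}g_\gamma\,\mathbb E_u\prod_{j:\gamma_j\ne0}\rho\,(W_{\gamma_j}-W^0_{\gamma_j}).$$
Apply Cauchy–Schwarz and (5). Then follow Steps 2 and 3 of Proposition 2.1, with moments in place of cumulants. Subtracting $W^0$ removes exactly the term $m'=0$. Since $\|\mathbb E_uS^{\otimes M}\|^2=\mathbb E\langle S,S'\rangle^M$, we obtain
$$(\mathbb E_uf-\mathbb E_0f)^2\le\mathrm{var}_0(f)\sum_{\mathbf m:\,M\le D}\frac{a^r}{r!}(4\theta^2)^M\,\mathbb E\langle S,S'\rangle^M .$$
For $r\le M\le D$,
$$\frac{a^r}{r!}(M\wedge n)^M\le\frac{M^r}{r!}\,a^r(D\wedge n)^{M-r}\le e^M(a+D\wedge n)^M .$$
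As $D\ge N$, we have $N(a+D\wedge n)\le2\Psi(D\wedge n)$. By Lemma B.1, the sum is at most $\sum_{M\ge1}\zeta^M\le2\zeta$. This proves Theorem 3.2.

Under the assumption of Corollary 3.3, this inequality holds for all polynomials. They are dense in $L^2(\mathbb P_0+\mathbb P_u)$, because both laws are finite Gaussian mixtures. The inequality thus extends to indicators, whose variance is at most $1/4$. So $d_{TV}(\mathbb P_u,\mathbb P_0)\le\sqrt{\zeta/2}$, and the corollary follows.

### B.1. Proof of Lemma B.1

On $\mathcal A$, each row of $S$ has at most $4N$ nonzero entries. Hence $|\langle S,S'\rangle|\le4nN$, which settles the case $M\ge n$. Moreover, the pairs involving row 1 or row 2 contribute at most $16N$.

Let $O$ be the contribution of the other pairs. At the cost of a factor 2 in $\mathbb E|O|^M$, drop the conditioning on $\mathcal A$ for the second copy. Given all labels, $O=\eta^TP\eta$. Here the $\eta_i=\varepsilon_i\varepsilon_i'$ are independent signs, and $P_{il}=\mathbf 1\{i\ne l,\,k_i=k_l,\,k_i'=k_l'\}$ for $i,l\ge3$. We have $\|P\|_{op}\le2N$. By Hanson–Wright, the conditional $L^M$ norm of $O$ is at most $C(\sqrt M\|P\|_F+MN)$.

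Fix $k$ and reveal the $k_i'$ one at a time. Each step increases $\|P\|_F^2$ by at most $4N$, with conditional mean at most $4N/K$. Since $e^y\le1+2y$ on $[0,1]$,
$$\mathbb E\exp\Big(\frac{\|P\|_F^2}{4N^2}\Big)\le\Big(1+\frac2{NK}\Big)^n\le e^2 .$$
So $\|P\|_F$ has $L^M$ norm at most $CN\sqrt M$, and $O$ has $L^M$ norm at most $CNM$. $\square$

## Appendix C. Proof of Theorem 3.4

Put $\ell=\log p$ and $L=\ell^{10}$. The symbol $o(\cdot)$ is uniform as $p\to\infty$. We write w.h.p. for "with probability $1-O(p^{-2})$", including union bounds over rows and columns. It suffices to recover $S$.

**Reduction to signs.** Let $b_j\in\{\pm1\}^n$ be the sign vector of column $j$. It does not depend on $\sigma_j$, and it is uniform when $j$ is inactive. When $j$ is active, its entries are independent given $(U,\nu)$, with mean vector $U\mu_j$. Here $\mu_{kj}=2\Phi(\nu_{kj})-1$, and $\Phi$ is the Gaussian distribution function. Set
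$$\tau=\mathbb E\mu_{kj}^2=\frac2\pi\arcsin\frac\theta{1+\theta}\in\Big[\frac{\theta\wedge1}\pi,\ \theta\wedge1\Big].$$
Since $|\mu_{kj}|\le1\wedge|\nu_{kj}|$, we have $\|\mu_{kj}\|_{\psi_2}\le C\sqrt\tau$, and consequently $\mathbb E|\mu_{kj}|\asymp\sqrt\tau$.

Split $[p]$ into thirds $T_0,T_1,T_2$. W.h.p., every label is carried by between $N/2$ and $2N$ rows, and every third contains $(1+o(1))s/3$ active columns. We condition on such a pair $(U,z)$, so that $\|S\|_F^2\asymp nN$. Let $J$ be the set of active columns in $T_1\cup T_2$.

**The dominant term.** If $D<\ell^4$, replace $D$ by 1. This divides $\Psi$ by at most $D^2\le\ell^8$. Write $\phi=\phi(D)$, and let $\Psi^*$ be the largest of
$$\phi s^2/p,\quad\iota n,\quad Ns/\sqrt p,\quad N\sqrt D,\quad D(D\wedge N),\quad Dn/K^2 .$$
Then $\tau^2\Psi^*\ge L$. For $\theta\le1$ this follows from the separation assumption, and for $\theta>1$ from $\Psi^*\ge N$.

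**Lemma C.1 (clustering).** *Let $p'\in\{s,p\}$ satisfy $\tau^2s^2\phi\ge Lp'$. There is an algorithm that takes a set $T\subset T_1\cup T_2$ and runs in time $p^{O(D)}$. For any fixed $T\supset J$ with $|T|\le p'$, it returns $S$ w.h.p.*

**Lemma C.2 (screening).** *If $\Psi^*\ne\phi s^2/p$, one can compute in time $p^{O(D)}$ a list of subsets of $T_1\cup T_2$ that contains $J$ w.h.p.*

Let $\mathcal S$ be the set of possible values of $S$ in which no label is carried by more than $2N$ rows.

**Lemma C.3 (selection).** *If $\tau^2nN\ge L$, then w.h.p. $(J,S)$ is the unique minimiser, over $T\subset T_1\cup T_2$ and $\tilde S\in\mathcal S$, of*
$$\sum_{j\in T_1\cup T_2}\big\|b_jb_j^T-I-\tau\mathbf 1\{j\in T\}\tilde S\big\|_F^2 .$$

If $\Psi^*=\phi s^2/p$, apply Lemma C.1 with $T=T_1\cup T_2$ and $p'=p$.

Otherwise, we claim that $\Psi^*\le\min(s\phi,nN)$. The first bound follows from $\phi\ge1$, $D\le n\le s$ and $s\phi\ge s\sqrt n/K\ge N\sqrt s$. The second is immediate unless $\Psi^*=Ns/\sqrt p$. In that case $\Psi^*\ge s^2/p$ forces $s/\sqrt p\le N$.

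So Lemma C.1 applies with $p'=s$, and Lemma C.3 applies too. Run the algorithm of Lemma C.1 on every set in the list of Lemma C.2, and discard the outputs outside $\mathcal S$. The pair $(J,S)$ is w.h.p. among the remaining candidates, and Lemma C.3 identifies it. This proves the theorem.

### C.1. Quadratic forms in one column

For a square matrix $A$, let $A^\circ$ be $(A+A^T)/2$ with its diagonal set to zero. Put $\Gamma=I+\tau UU^T$ and, for symmetric $A$,
$$\|A\|_\Gamma^2=\|\Gamma^{1/2}A\Gamma^{1/2}\|_F^2=\|A\|_F^2+2\tau\|AU\|_F^2+\tau^2\|U^TAU\|_F^2 .$$
If the nonzero rows of $A$ include at most $d$ rows of each label, restricting $\Gamma$ to these rows gives
$$\|A\|_\Gamma\le(1+\tau d)\|A\|_F.\tag{7}$$
Since $\|e_ie_i^T\|_\Gamma\le2$, every matrix $X$ with $n$ rows satisfies
$$\|(XX^T)^\circ\|_\Gamma\le3\|X\|_F^2+\tau\|X^TUU^TX\|_F.\tag{8}$$

Let $A=A^\circ$ be deterministic. Then
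$$\|b_j^TAb_j\|_{\psi_1}\le C\|A\|_F\ \text{ if }z_j=0,\qquad\|b_j^TAb_j-\tau\langle A,S\rangle\|_{\psi_1}\le C\|A\|_\Gamma\ \text{ if }z_j=1,\tag{9}$$
and both variables are centred. The first bound is Hanson–Wright. For the second, write $b_j=U\mu_j+\xi$, where $\xi$ has independent, centred and bounded entries given $\mu_j$. There are three terms.

- By Hanson–Wright given $\mu_j$, $\xi^TA\xi$ has $\psi_1$ norm at most $C\|A\|_F$.
- By Hanson–Wright, $\mu_j^TU^TAU\mu_j-\tau\langle A,S\rangle$ has $\psi_1$ norm at most $C\tau\|U^TAU\|_F$.
- Given $\mu_j$, the cross term has $\psi_2$ norm at most $C\|AU\mu_j\|$. This quantity has itself $\psi_2$ norm at most $C\sqrt\tau\|AU\|_F$.

For a set $T$ with $s_T$ active columns, put $H(T)=\sum_{j\in T}(b_jb_j^T-I)$. By (9) and Bernstein's inequality, with probability at least $1-4e^{-y}$,
$$|\langle A,H(T)-\tau s_TS\rangle|\le C\|A\|_F\big(\sqrt{|T|y}+y\big)+C\|A\|_\Gamma\big(\sqrt{s_Ty}+y\big).\tag{10}$$

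### C.2. Proof of Lemma C.1

For $l=1,2$, put $H_l=3H(T\cap T_l)/(\tau s)$. These matrices are independent, with means $c_lS$, where $c_l=1+o(1)$. Suppose that $A$ involves at most $d$ rows of each label, with $d^2\le C\phi n$. As $s\ge nL$, (7) and (10) give, for $y\le s$,
$$|\langle A,H_l-c_lS\rangle|\le C\|A\|_F\sqrt y\Big(\frac{\sqrt{p'}}{\tau s}+\frac d{\sqrt s}\Big)\le C\|A\|_F\sqrt{y\phi/L}.\tag{11}$$

*Case $\phi=D\wedge N$.* Let $d=\max(100,\lfloor\phi/2\rfloor)$, so that $d\asymp\phi$ and $d\le N/2$. A *seed* is a vector $u\in\{0,\pm1\}^n$ with $d$ nonzero entries. It is *accepted* if $u^TH_1u\ge0.9d^2$.

Apply (11) with $A=(uu^T)^\circ$ and $y=Cd\ell$. W.h.p., $u^TH_1u=u^TSu+o(d^2)$ for all seeds. So every correctly signed seed inside one label is accepted. Conversely, $u^TSu\le\|U^Tu\|^2\le d\|U^Tu\|_\infty$. Hence, for an accepted seed, one coordinate $k$ of $U^Tu$ has modulus at least $0.8d$, and the others have modulus at most $0.2d$.

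For a fixed seed, (11) with $A=(ue_i^T)^\circ$ and $y=C\ell$ gives, for all $i$,
$$(H_2u)_i=\varepsilon_i(U^Tu)_{k_i}-u_i+o(d).$$
Thresholding $|H_2u|$ at $d/2$ therefore returns the rows with label $k$, and their signs up to a global flip.

The algorithm takes the first accepted seed supported on unassigned rows, assigns the rows found in this way, and repeats $K$ times. Until an error occurs, the seeds used depend only on $(U,H_1)$. A union bound over these $K$ seeds concludes.

*Case $\phi=n/K^2$.* Here $N^2=\phi n$, so (11) applies to every $A=A^\circ$. Take $A=(uu^T)^\circ$ over a $1/4$-net of the sphere, with $y=Cn$. This gives $\|H_1-c_1S\|_{op}\le CN/\sqrt L$, hence $\|H_1-UU^T\|_{op}=o(N)$.

The $K$ nonzero eigenvalues of $UU^T$ are at least $N/2$. By Davis–Kahan, the projector $\Pi$ on the top $K$ eigenvectors of $H_1$ is within $o(1)$, in operator norm, of the projector on the range of $U$.

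Apply (11) to $H_2$, with $y=C\ell$ and $A=(ue_i^T)^\circ$ for each of these eigenvectors $u$. We get
$$\|\Pi(H_2-c_2S)e_i\|^2\le CK\ell\phi/L=o(N).$$
So $v_i:=\Pi H_2e_i$ is within $o(\sqrt N)$ of $UU^Te_i$, for all $i$. Distinct vectors among the $\pm UU^Te_i$ are at distance at least $\sqrt N$. Hence, for $i\neq i'$, we have $S_{ii'}=\pm1$ if and only if $\|v_i\mp v_{i'}\|\le\sqrt N/2$. $\square$

### C.3. Proof of Lemma C.2

In each case we build $p^{O(D)}$ score functions on $T_1\cup T_2$, and list all their upper level sets. It suffices that one score be w.h.p. larger on every active column than on every inactive one.

Put $Q_j=b_j^TSb_j$. By (7), (9), $\tau^2nN\ge L$ and $K\ge L$, w.h.p. and for all $j$,
$$Q_j=(z_j+o(1))\,\tau\|S\|_F^2 .\tag{12}$$
By (8), the matrix $A_j=b_jb_j^T-I$ then satisfies $\|A_j\|_F\le n$ and $\|A_j\|_\Gamma\le C(n+\tau^2nN)$.

*(i) $\Psi^*=\iota n$.* The scales are known, and the score is $\|Y_{:j}\|^2$. Its mean is $n+z_j\theta n$. By Hanson–Wright, its deviation is at most $C\ell(\sqrt n+\theta\sqrt{nN})=o(\theta n)$.

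*(ii) $\Psi^*=N\sqrt D$ with $D=1$.* The score is $\max_{j'\in T_0}\langle b_j,b_{j'}\rangle^2$. For inactive $j$, it is at most $Cn\ell$ by Hoeffding's inequality.

For active $j$, condition on $b_j$ satisfying (12). The variables $\langle b_j,b_{j'}\rangle^2=n+b_{j'}^TA_jb_{j'}$, for active $j'\in T_0$, are i.i.d. with mean $n+\tau Q_j\ge cLn$. By (9), their standard deviation is at most $C$ times their mean. By the Paley–Zygmund inequality, each exceeds half its mean with probability at least $c$. There are at least $s/4$ of them, so w.h.p. one does.

*(iii) $\Psi^*=Ns/\sqrt p$, or $\Psi^*=N\sqrt D$ with $D\ge\ell^4$.* The score is
$$\langle A_j,H(T)\rangle=\sum_{j'\in T}\big(\langle b_j,b_{j'}\rangle^2-n\big).$$
In the first case, take $T=T_0$. In the second, enumerate the subsets of $T_0$ of size $D$, and consider one made of active columns. In both cases, $s_T\ge\ell^4$ and $\tau^2Ns_T\ge L\sqrt{|T|}/4$. By (10), conditionally on $b_j$, the score differs from $\tau s_TQ_j$ by at most
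$$C\ell\big(n\sqrt{|T|}+\tau^2nN\sqrt{s_T}\big)=o(\tau^2s_TnN).$$
We conclude with (12).

In the last two cases, the score is $b_j^TAb_j$, where $A=A^\circ$ is independent of the columns in $T_1\cup T_2$. By (9), it suffices to show that
$$\ell\,\|A\|_\Gamma=o\big(\tau\langle A,S\rangle\big).\tag{13}$$

*(iv) $\Psi^*=D(D\wedge N)$.* Since $\Psi^*\ge N$, we have $D\ne1$, so $D\ge\ell^4$. Let $d=\lfloor\min(D/\ell^3,N/2)\rfloor$ and $m=\min(K,\lfloor D/d\rfloor)$. Then $m\ge\ell^3/2$ and $D/3\le md\le D$.

Let $A$ be the restriction of $S$ to $d$ rows from each of $m$ labels, with zeros elsewhere. There are at most $(2Kn)^D$ matrices of this form to enumerate. We have
$$\langle A,S\rangle=\|A\|_F^2=md(d-1)\ge c\Psi^*/\ell^3 .$$
By (7),
$$\frac{\|A\|_\Gamma}{\tau\langle A,S\rangle}\le\frac{1+\tau d}{\tau\|A\|_F}\le C\ell^{-7/2}+Cm^{-1/2},$$
which gives (13).

*(v) $\Psi^*=Dn/K^2$.* Since $\Psi^*\ge N\sqrt D$, we have $D\ge K^2$. Let $m=\lceil\ell^3\rceil$ and $q=\lfloor D/m\rfloor$. Fix a set $T\subset T_0$ of $q$ active columns. Let $A=(XX^T)^\circ$, where $X\in\mathbb R^{n\times m}$ has columns
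$$X_{:k}=q^{-1/2}\sum_{j\in T}\mathrm{sign}(\mu_{kj})\,b_j .$$
Enumerating $T$ and the signs takes at most $p^q2^{qm}$ guesses. Put $\omega^2=N^2q\tau$. From $\tau^2\Psi^*\ge L$, $K^2\le D\le n$ and $K\ge L$, we get
$$\tau\omega^2\ge cn\ell^7,\qquad N\tau\ge\ell^5,\qquad q\ge cK\ell^7 .\tag{14}$$

The entries of $X$ and of $U^TX$ are normalised sums of independent sub-Gaussian variables. W.h.p., they deviate from their means by at most $C\sqrt\ell$ and $C\sqrt\ell\,(N\sqrt\tau+\sqrt N)$, respectively. Moreover, $\mathbb EX_{ik}=U_{ik}\sqrt q\,\mathbb E|\mu_{kj}|$. So $\mathbb E[U^TX]$ is a rectangular diagonal matrix with $m$ entries of order $\omega$. By (14),
$$\|X\|_F^2\le Cm(n\ell+Nq\tau)\le Cm\tau\omega^2\ell^{-5},$$
$$\|U^TX-\mathbb E[U^TX]\|_F^2\le CKm\ell(N^2\tau+N)=o(\omega^2).$$
All $m$ singular values of $U^TX$ are thus of order $\omega$. It follows that
$$\langle A,S\rangle=\|U^TX\|_F^2-\|X\|_F^2\ge cm\omega^2 .$$
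By (8), $\|A\|_\Gamma\le C\tau\omega^2(m\ell^{-5}+\sqrt m)$, and (13) holds. $\square$

### C.4. Proof of Lemma C.3

For a pair $(T,\tilde S)$, let $g=|T\triangle J|$. Let $h$ be the least number of indices whose rows and columns must be deleted for $\tilde S$ and $S$ to agree. We can write $\tilde S=\tilde U\tilde U^T-I$, with $\tilde U$ equal to $U$ outside $h$ rows. So at most $p^g(2Kn)^h\le p^{2(g+h)}$ pairs have given values $(g,h)$.

We first show that
$$\|\tilde S-S\|_F^2\ge hN/2 .\tag{15}$$
In each label $k$, choose the row $i_k$ on which $\tilde S$ and $S$ have the fewest disagreements. Let $R$ be the set of indices at which one of these $K$ rows disagrees. Then $|R|\le2\|\tilde S-S\|_F^2/N$. Take $i,i'\notin R$ and $k=k_i$. We have $\tilde U_i=\varepsilon_i\varepsilon_{i_k}\tilde U_{i_k}$, so
$$\langle\tilde U_i,\tilde U_{i'}\rangle=\varepsilon_i\varepsilon_{i_k}\langle U_{i_k},U_{i'}\rangle=\langle U_i,U_{i'}\rangle .$$
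Thus $h\le|R|$, which proves (15).

Put $B_j=\mathbf 1\{j\in T\}\tilde S-z_jS$ and $V=\sum_{j\in T_1\cup T_2}\|B_j\|_F^2$. Every matrix of $\mathcal S$ has squared norm between $n(N-1)$ and $2nN$. By (15),
$$V\ge cN(gn+|T\cap J|\,h)\ge c'nN(g+h).$$
For the second inequality, note that either $|T\cap J|\ge n$, or $g\ge|J|-n\ge n\ge h$.

The criterion at $(T,\tilde S)$ exceeds its value at $(J,S)$ by $\tau^2V-2\tau Z$, where
$$Z=\sum_{j\in T_1\cup T_2}\langle B_j,\ b_jb_j^T-I-\tau z_jS\rangle .$$
Apply Bernstein's inequality, with (7), (9) and $y=C\ell(g+h)\le C'\ell V/(nN)$. After a union bound, w.h.p. and for all pairs,
$$|Z|\le C(1+N\tau)\big(\sqrt{Vy}+y\sqrt{nN}\big)\le C\ell\,\tau V\Big(\frac1{\tau\sqrt{nN}}+\frac1{\sqrt K}\Big)=o(\tau V).$$
The excess is therefore positive whenever $g+h\ge1$. $\square$
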